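# Adaptive estimation of an averaged drift without separation of time scales

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05; secondary 62M05, 60J60.

*Key words.* Slow–fast diffusion, averaging, stratification, bandwidth selection, oracle inequality.

**Abstract.** The slow component of a two-scale diffusion is observed on $[0,T]$. Its drift, averaged over the invariant law of the hidden fast component, is to be estimated at a point. Liptser and Spokoiny gave an adaptive solution when $\varepsilon T$ and $\varepsilon Th^{-2}$ are small, where $\varepsilon$ is the ratio of the time scales and $h$ is the bandwidth. We remove both conditions for a generic smooth diffusion coefficient. Our estimator attains the optimal adaptive rate even when $\varepsilon$ stays fixed as $T\to\infty$. The underlying oracle inequality holds for all $T$ at once, needs no ergodicity of the slow component, and has a bias term that involves only the averaged drift. Without genericity, consistent estimation at fixed $\varepsilon$ can be impossible, but the two conditions can still be relaxed to smallness of $\varepsilon^2T\log^3T$.

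## 1. Introduction

Let $w$ and $W$ be independent Wiener processes, let $0<\varepsilon\le1$, and consider the scalar equations

$$dX_t=f(X_t,Y_t)\,dt+g(X_t,Y_t)\,dw_t,\qquad X_0=x_0,\tag{1.1}$$

$$dY_t=\varepsilon^{-1}F(Y_t)\,dt+\varepsilon^{-1/2}G(Y_t)\,dW_t,\qquad Y_0=y_0.\tag{1.2}$$

The four coefficients and $\varepsilon$ are unknown, and the data are $(X_t)_{0\le t\le T}$. The fast component $Y$ has an invariant density $p$. As $\varepsilon\to0$, the process $X$ approaches a diffusion with drift

$$\bar f(u)=\int f(u,y)\,p(y)\,dy,$$

called the dynamic function. We want to estimate it at a given point $x$.

The problem is due to Liptser and Spokoiny (2000), cited below as [LS]. Their main result, Theorem 4.1, shows that a locally linear smoother with a data-driven bandwidth nearly matches the ideal bandwidth. It assumes that $\varepsilon T$ and $\varepsilon Th_{\min}^{-2}$ are small. For a twice differentiable drift, their rate $(\log\log T/T)^{2/5}$ therefore requires $\varepsilon\ll T^{-7/5}$, up to an iterated logarithm. For any given system, the theorem ceases to apply once the record is long.

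When there is no hidden component, adaptive bounds without ergodicity were obtained by Spokoiny (2000) and, in discrete time with random rates, by Delattre and Gaïffas (2011). Later work on multiscale systems is mostly parametric and lets $\varepsilon\to0$; see Papavasiliou, Pavliotis and Stuart (2009) and Gailus and Spiliopoulos (2018). Saha and Ganguly (2026) learn an averaged drift through the likelihood of the limit equation, with $f$ and $g$ known. We know of no published improvement of the conditions in [LS].

We prove the following.

* Under a generic condition on $g$, an oracle inequality holds with **no relation between $\varepsilon$, $T$ and $h$** (Theorem 4.1). It covers all $\varepsilon\le1$ if $f(x,\cdot)$ is bounded, and all $\varepsilon$ below a fixed constant otherwise. The drift $f$ need only be Lipschitz.
* If $\bar f$ has smoothness $\beta$, the resulting rate is $(\log\log T/T)^{\beta/(2\beta+1)}$. This is optimal for adaptive estimation, including the iterated logarithm (Corollary 4.1 and Theorem 4.2).
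* The condition on $g$ cannot be omitted (Proposition 4.1). For arbitrary $g$, a variant of the estimator satisfies the oracle inequality when $\varepsilon^2T\log^3T$ is small (Theorem 4.3).

Several ingredients have precedents. That quadratic variation carries exact information about a hidden state is known in filtering (Crisan, Kouritzin and Xiong, 2009), and [LS] use it to compute a variance. Stratification on a confounder goes back to Cochran (1968). Kennedy, Ma, McHugh and Small (2017) treat the analogous averaged regression function for independent data. Stopping at a prescribed occupation time is a device of sequential estimation; see Galtchouk and Pergamenshchikov (2015). The bandwidth rule is that of Lepski (1990). Our contribution is a reduction of (1.1)–(1.2), with all coefficients unknown, to a regression on an equispaced grid. It loses only a constant factor in sample size, uniformly in $\varepsilon$.

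Section 2 constructs the estimator and Section 3 bounds its error at a given bandwidth. Section 4 treats adaptation, optimality and degenerate $g$. Section 5 contains the proofs.

## 2. Stratified kernel estimator

We first explain the idea informally. In a stationary system, smoothing $dX_t$ against $X_t$ estimates $\mathbf E[f(x,Y_t)\mid X_t=x]$. This generally differs from $\bar f(x)$, because the position of $X$ carries information about $Y$. A longer record does not reduce the difference.

If the *ranks* of the values $Y_t$ were known, we could weight the visits of $X$ to each small interval so that all ranks are equally represented. That would restore the law $p$. For generic $g$ the ranks can be computed from $X$. The formal construction has three steps.

**Step 1: a substitute for $Y$.** For a semimartingale $Z$ write $\mathsf DZ_t=d\langle Z,X\rangle_t/d\langle X\rangle_t$, coordinatewise. Put

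$$a_t=\frac{d\langle X\rangle_t}{dt},\qquad Z=(a,\mathsf Da,\mathsf D^2a)^\top,\qquad V_t=Z_t-Z_0-\int_0^t\mathsf DZ_s\circ dX_s,$$

where $\circ$ denotes the Stratonovich integral. Let $e_t$ be the continuous vector process with $e_te_t^\top=d\langle V\rangle_t/dt$ whose first nonzero coordinate at time $0$ is positive. Set

$$U_t=\int_0^t|e_s|^{-2}e_s^\top\circ dV_s.\tag{2.1}$$

These operations use only the observed path. Proposition 3.1 shows that they are well defined and that $U_t$ is a strictly monotone function of $Y_t$.

**Step 2: strata and quotas.** Fix a *level* $n\in\{2,4,8,\dots\}$ and let $M=\lceil n^{3/5}\rceil$. Put

$$x_j=x+j/n,\qquad I_j=[x_j,x_{j+1}),\qquad -n\le j<n.$$

Cut the line into consecutive intervals $J_0,\dots,J_{M+1}$ in which $U$ spends equal amounts of time during $[1,n+1]$. The two outer intervals are discarded. For $1\le k\le M$ define

$$\omega_k=\Big(\frac{M}{\min(k,M+1-k)}\Big)^{1/4},\qquad O_{jk}(t)=\int_0^t\mathbf 1\{X_s\in I_j,\ U_s\in J_k\}\,ds,$$

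$$\chi_j(t)=\sum_{k=1}^M\omega_k\,\mathbf 1\Big\{X_t\in I_j,\ U_t\in J_k,\ O_{jk}(t)<\frac1{M\omega_k}\Big\}.$$

Each cell is thus used until its quota $1/(M\omega_k)$ is filled. Cells in the tails are harder to visit, so they receive smaller quotas and larger weights.

Level $n$ is *complete at time $T$* if $T\ge n+1$ and $O_{jk}(T)\ge1/(M\omega_k)$ for all $j,k$. For a complete level, put

$$\eta_j=\int_0^T\chi_j(t)\,dX_t.$$

These are Itô integrals in the filtration $\mathcal G_t=\sigma(W_s,\,s\ge0)\vee\sigma(w_s,\,s\le t)$. In this filtration $w$ is still a Wiener process, and the strata are known at time zero.

**Step 3: smoothing.** Fix an integer $m\ge1$ and a bounded kernel $Q$ supported on $[-1,1]$, with $\int Q=1$ and $\int u^iQ(u)\,du=0$ for $1\le i\le m$. For $h\in\mathcal H_n=\{1,\frac12,\frac14,\dots,\frac1n\}$ let

$$Q_{j,h}=\frac1h\int_{I_j}Q\Big(\frac{u-x}h\Big)du,$$

$$\hat f_{n,h}=\sum_jQ_{j,h}\,\eta_j,\qquad \sigma_{n,h}^2=\sum_jQ_{j,h}^2\int_0^T\chi_j^2\,d\langle X\rangle.\tag{2.2}$$

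Once the level is complete, these statistics no longer change with $T$.

## 3. Accuracy of the stratified estimate

We use the following conditions, with constants $K\ge1$ and $0\le\gamma\le K$.

**(A1)** The functions $f,g,F,G$ are $K$-Lipschitz in each variable. Moreover $|F(0)|\le K$, $|y_0|\le K$, and $|f(x,y)|\le K+\gamma|y|$ at the point of estimation $x$.

**(A2)** $K^{-1}\le g\le K$ and $K^{-1}\le G\le K$.

**(A3)** $yF(y)\le K-y^2/K$ for all $y$.

**(A4)** $g\in C^5$, $G\in C^2$, and for $a(u,y)=g^2(u,y)$ the vector $(a_y,a_{uy},a_{uuy})$ never vanishes.

Conditions (A1)–(A3) follow from the assumptions of [LS], for a suitable $K$. Condition (A4) is new. For smooth coefficients it holds whenever $g_y\ne0$, but it does not require monotonicity. It asks that three equations in two unknowns have no solution, and it is generic in the following sense.

**Proposition 3.1.** *(i) Under (A1)–(A4), almost surely and with a constant sign,*

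$$U_t=\pm\sqrt\varepsilon\int_{y_0}^{Y_t}\frac{dv}{G(v)}\qquad\text{for all }t\ge0.$$

*(ii) For every $a\in C^5$ and Lebesgue-almost every $\alpha\in\mathbb R^3$, the function $a(u,y)+(\alpha_1+\alpha_2\cos u+\alpha_3\sin u)\tanh y$ satisfies the nonvanishing condition in (A4).*

Fix any $R\ge1$. We measure the amount of relevant data and the approximation error by

$$N_T=\int_0^T\mathbf 1\{|X_t-x|\le R,\ |Y_t|\le R\}\,dt,\qquad \Delta_h=\inf_{\deg P\le m}\ \sup_{|u-x|\le h}|\bar f(u)-P(u)|,$$

where $P$ ranges over polynomials. For $\lambda\ge1$ put

$$\lambda_n^2=\lambda^2+6\log\log_2n.$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K,Q,R$. They may change from one occurrence to the next.

**Theorem 3.1.** *There is $c_0=c_0(K)>0$ with the following property. Assume (A1)–(A4), $0<\varepsilon\le1$ and $\varepsilon\gamma\le c_0$, and let $\lambda\ge1$. With probability at least $1-Ce^{-\lambda^2/2}$, the following hold for all levels $n\ge C\lambda^8$ and all $T$.*

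*(i) If $N_T\ge Cn$, then level $n$ is complete at time $T$.*

*(ii) If level $n$ is complete, then for all $h\in\mathcal H_n$,*

$$|\hat f_{n,h}-\bar f(x)|\le(1+\|Q\|_1)\Delta_h+2\lambda_n\sigma_{n,h}+C\lambda_nn^{-1/2}.$$

**Remark 3.1.** The quantity $\Delta_h$ is at most the approximation error in [LS], which is the largest Taylor remainder of $f(\cdot,y)$ over all $y$. It can be much smaller, since roughness that averages out in $y$ does not enter it.

**Remark 3.2.** Condition (A4) is used only through Proposition 3.1. No constant depends on the higher derivatives of $g$ or on the size of the vector in (A4). This relies on the record being continuous, and we make no claim about discretely sampled data.

## 4. Choice of the bandwidth from the data

Let $n=\hat n(T)$ be the largest level that is complete at time $T$. Define

$$\hat h=\max\big\{h\in\mathcal H_n:\ |\hat f_{n,h}-\hat f_{n,h'}|\le4\lambda_n(\sigma_{n,h}+\sigma_{n,h'})\ \text{ for all }h'\in\mathcal H_n,\ h'\le h\big\},\tag{4.1}$$

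and set $\hat f_T(x)=\hat f_{n,\hat h}$. If no level is complete, set $\hat f_T(x)=0$. The only inputs are the path, the kernel and $\lambda$. Here is the main result.

**Theorem 4.1.** *Assume (A1)–(A4), $0<\varepsilon\le1$ and $\varepsilon\gamma\le c_0$, and let $\lambda\ge1$. With probability at least $1-Ce^{-\lambda^2/2}$, simultaneously for all $T$ with $N_T\ge C\lambda^8$,*

$$|\hat f_T(x)-\bar f(x)|\le C\inf_{0<h\le1}\Bigg\{\Delta_h+\sqrt{\frac{\lambda^2+\log\log N_T}{N_T\,h}}\Bigg\}.\tag{4.2}$$

**Remark 4.1.** The bound has no remainder in $\varepsilon$. The restriction $\varepsilon\gamma\le c_0$ involves neither $T$ nor $h$, and it is void when $\gamma=0$. Since (4.2) holds for all $T$ at once, the observation may be stopped by any rule. Unlike [LS], we do not give explicit constants.

### 4.1. The adaptive rate and its optimality

For $\mu\in(0,1)$ consider the observable event

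$$A_T=\Big\{\int_0^T\mathbf 1\{|X_t-x|\le1\}\,dt\ge\mu T\Big\}.$$

It plays the part of the design event in [LS].

**Corollary 4.1.** *Under the conditions of Theorem 4.1, suppose that $\Delta_h\le Lh^\beta$ for $h\le1$, where $L\ge1$ and $\beta>0$. Then, with $C=C(K,Q,\mu)$ and for $T\ge C\lambda^8$,*

$$\mathbf P\Bigg(|\hat f_T(x)-\bar f(x)|>CL^{\frac1{2\beta+1}}\Big(\frac{\lambda^2+\log\log T}T\Big)^{\frac\beta{2\beta+1}},\ A_T\Bigg)\le Ce^{-\lambda^2/2}.$$

The hypothesis holds if $\bar f$ has Hölder smoothness $\beta\le m+1$ on $[x-1,x+1]$. For $\beta=2$ we recover the rate of [LS], now uniformly in $\varepsilon$.

For the lower bound, fix $\varepsilon\in(0,1]$ and any $g,F,G,y_0$ as in (A1)–(A3), and let $x_0=x$. Let $\Sigma_\beta$ consist of the drifts

$$f(u,y)=-K^2(u-x)+\varphi(u),\qquad |\varphi|\le1,\quad|\varphi'|\le1,$$

for which $\Delta_h\le h^\beta$ on $(0,1]$. They satisfy (A1) with $\gamma=0$ and with $K^2+1$ in place of $K$. Write $\psi_T(\beta)=(\log\log T/T)^{\beta/(2\beta+1)}$.

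**Theorem 4.2.** *Let $1\le\beta_1<\beta_2\le m+1$ and $\mu=1/3$. For some $c>0$,*

$$\liminf_{T\to\infty}\ \inf_{\tilde f}\ \sup_{\beta_1\le\beta\le\beta_2}\ \sup_{f\in\Sigma_\beta}\mathbf P_f\big(|\tilde f-\bar f(x)|\ge c\,\psi_T(\beta),\ A_T\big)\ge\frac12.$$

*This holds even if the estimator $\tilde f$ may use both $X$ and $Y$.*

Optimality of the iterated logarithm is asserted without proof in [LS]. Our proof uses the standard mixture argument from the white noise model; compare Spokoiny (1996) and Cai and Low (2006).

### 4.2. Degenerate diffusion coefficients

Theorem 4.1 is false, for any estimator, if (A4) is simply deleted.

**Proposition 4.1.** *Let $\varepsilon=1$, $g=G=1$, $F(y)=-y$, $x_0=y_0=0$ and $x=1$. For $0<\gamma\le1$ put $b=\sqrt{1+\gamma^2}$, and consider*

$$f_0(u,y)=-u,\qquad f_1(u,y)=-bu+\gamma y.$$

*For every $T$ and every estimator based on $X$, the error in estimating $\bar f(1)$ is at least $(b-1)/2$ with probability at least $0.45$ under one of these two drifts.*

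Both systems are ergodic and satisfy (A1)–(A3) with $K=2$, and $\gamma$ may be arbitrarily small.

For arbitrary $g$ we replace stratification by a delay $\delta>0$. Put

$$\chi_j^\circ(t)=\mathbf 1\Big\{X_t\in I_j,\ \int_0^t\mathbf 1\{X_s\in I_j\}\,ds<1\Big\},\qquad \chi_j(t)=\chi_j^\circ(t-\delta)\,\mathbf 1\{t\ge\delta\}.$$

Call level $n$ complete if $\int_0^T\chi_j\,dt=1$ for all $j$. Define $\eta_j$, (2.2) and (4.1) as before.

**Theorem 4.3.** *Assume (A1)–(A3) and $|f_{uu}(u,y)|\le K$ for $|u-x|\le2$ and all $y$. Let $\lambda\ge1$, $T\ge C$ and*

$$C\varepsilon\log T\le\delta\le c/\log T.$$

*Outside an event of probability at most $Ce^{-\lambda^2/2}+C/T$, if $N_T\ge C\lambda^8$, then the delayed estimator satisfies (4.2) with $C\delta\sqrt{\log T}$ added to the right side.*

**Remark 4.2.** A bound on $f_{uu}$ is also what [LS] assume for their rate. With $\delta=(T\log T)^{-1/2}$ the added term is absorbed in (4.2), and the only requirement on $\varepsilon$ is $\varepsilon^2T\log^3T\le c$. With $\delta=T^{-2/5}(\log T)^{-1/2}$, the rate of [LS] holds for $\varepsilon\le cT^{-2/5}(\log T)^{-3/2}$ instead of $\varepsilon\ll T^{-7/5}$. We do not claim that these ranges are sharp.

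## 5. Proofs

### 5.1. Proof of Proposition 3.1

We have $a_t=a(X_t,Y_t)$ and $\langle X,Y\rangle=0$. By Itô's formula, $\mathsf D$ maps $\phi(X,Y)$ to $\phi_u(X,Y)$ for every $\phi\in C^2$. Hence $Z=z(X,Y)$ and $\mathsf DZ=z_u(X,Y)$, where $z=(a,a_u,a_{uu})^\top\in C^3$.

The Stratonovich chain rule gives $dV=z_y(X,Y)\circ dY$. So $d\langle V\rangle_t/dt$ is the tensor square of the continuous, nonvanishing vector $\varepsilon^{-1/2}G(Y_t)z_y(X_t,Y_t)$. By continuity, $e_t$ equals this vector up to a constant sign. In particular $|e|^{-2}e$ is a $C^2$ function of $(X,Y)$, and therefore a semimartingale. Thus

$$dU=\pm\sqrt\varepsilon\,G(Y)^{-1}\circ dY,$$

and the chain rule proves (i).

For (ii), the perturbation changes $z_y$ into $z_y+(\cosh y)^{-2}\,\mathcal W(u)\alpha$. Here $\mathcal W$ is the Wronskian matrix of $1,\cos,\sin$, which has determinant $1$. The exceptional $\alpha$ form the image of the $C^1$ map

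$$(u,y)\mapsto-(\cosh y)^2\,\mathcal W(u)^{-1}z_y(u,y)$$

from $\mathbb R^2$ to $\mathbb R^3$. This image is a null set. ∎

The weights $\omega_k$ are symmetric under $k\mapsto M+1-k$. So the estimator is unchanged if $U$ is replaced by $Y$ in Step 2, and we make this replacement from now on. The occupation measure of $Y$ has a density. Hence the strata exist and their endpoints do not matter.

### 5.2. Auxiliary bounds

In this subsection constants depend on $K$ only. Let $\mathcal Y_s=Y_{\varepsilon s}$, and let $p_s(y,v)$ be its continuous transition density. As a scalar diffusion, $\mathcal Y$ is reversible:

$$p(y)p_s(y,v)=p(v)p_s(v,y),\qquad p(y)\propto G^{-2}(y)\exp\int_0^y\frac{2F}{G^2}.$$

We also write $p$ for the invariant measure, and put $r(y)=\min\{p((-\infty,y]),\,p([y,\infty))\}$.

By (A1)–(A3), $-C(1+|y|)\le 2\operatorname{sign}(y)F(y)/G^2(y)\le C-c|y|$. It follows that

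$$ce^{-Cy^2}\le p(y)\le Ce^{-c_*y^2},\qquad p([y,\infty))\le Cp(y)\ \ (y\ge0),\tag{5.1}$$

for some $c_*>0$, with the symmetric tail bound for $y\le0$. In particular $r(y)\le Ce^{-c_*y^2}$. Itô's formula and (A3) give, for all $s\ge0$ and a small $c$,

$$\mathbf E_y\mathcal Y_s^2\le y^2e^{-2s/K}+C,\qquad \mathbf E_ye^{c\mathcal Y_s^2}\le e^{cy^2}+C.\tag{5.2}$$

For a test function with $\phi(0)=0$, integration by parts and (5.1) give $\int\phi^2p\le C\int|\phi\phi'|p$. The Cauchy–Schwarz inequality then yields the Poincaré inequality

$$\operatorname{Var}_p\phi\le C\int G^2\phi'^2\,p.\tag{5.3}$$

We use the following published density estimate.

**Proposition 5.1** (Menozzi, Pesce and Zhang, 2021). *Let $dS_t=b(t,S_t)\,dt+\sigma(t,S_t)\,dw_t$ with $S_0$ deterministic. Suppose that $b,\sigma$ are continuous and $K$-Lipschitz in space, and that $K^{-1}\le\sigma\le K$. Let $\dot\vartheta_t=b(t,\vartheta_t)$ and $\vartheta_0=S_0$. For $0<t\le\ell$, the variable $S_t$ has a density $\rho_t$ with*

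$$C^{-1}t^{-1/2}e^{-C(u-\vartheta_t)^2/t}\le\rho_t(u)\le Ct^{-1/2},\qquad C=C(K,\ell).$$

This is their Theorem 1.2(i) and Remark 1.3, applied to $S-\vartheta$, whose drift vanishes at the origin. Since $Y$ is independent of $w$, the proposition applies to $X$ conditionally on $Y$, with constants free of $\varepsilon$. Applied to $\mathcal Y$, together with the semigroup property, it gives

$$p_s(y,v)\le C\ \ (s\ge\tfrac12),\qquad p_1(y,v)\ge ce^{-C(y^2+v^2)}.\tag{5.4}$$

Let $\hat p_t(A)=t^{-1}\int_1^{t+1}\mathbf 1_A(Y_s)\,ds$. The next lemma is a Bernstein inequality of the type in Lezaud (2001).

**Lemma 5.1.** *For every Borel set $A$ and all $t,z>0$,*

$$\mathbf P\Big(|\hat p_t(A)-p(A)|>C\big(\sqrt{p(A)z/t}+z/t\big)\Big)\le Ce^{-z}.$$

*Proof.* The density of $Y_1$ is $p(v)p_{1/\varepsilon}(v,y_0)/p(y_0)\le Cp(v)$. So it suffices to treat the stationary process.

Put $\varphi=\mathbf 1_A-p(A)$. By the Feynman–Kac formula and self-adjointness,

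$$\frac1t\log\mathbf E_p\exp\Big(\theta\int_0^t\varphi(Y_s)\,ds\Big)\le\sup_{\int\phi^2p=1}\Big\{\theta\int\varphi\phi^2p-\frac1{2\varepsilon}\int G^2\phi'^2p\Big\}.$$

With $v=\operatorname{Var}_p\phi$ we have $|\int\varphi\phi^2p|\le2\sqrt{p(A)v}+v$. By (5.3) and $\varepsilon\le1$, the supremum is at most $C\theta^2p(A)$ for $|\theta|\le c$. Chernoff's bound completes the proof. ∎

### 5.3. Lower bound for occupation times

The key fact is that every cell, however thin, receives its share of time, up to a controlled loss in the tails of $p$. Put

$$q(J)=\int_Jr(y)^{1/4}p(y)\,dy.$$

**Lemma 5.2.** *Assume (A1)–(A3). There are $\ell\ge3$ and $c_0>0$, depending on $K$ only, such that the following holds when $\varepsilon\gamma\le c_0$. Let $I\subset[x-1,x+1]$ and $J\subset\mathbb R$ be intervals, and let $\nu\ge1$ be an integer. With probability at least $1-e^{-c\nu q(J)}$,*

$$\int_0^T\mathbf 1\{X_t\in I,\ Y_t\in J\}\,dt\ge c\,\nu\,|I|\,q(J)\qquad\text{for all $T$ with }N_T>\nu\ell.$$

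*Proof.* Let $\mathcal B=[x-R,x+R]\times[-R,R]$.

*First moment.* We show that for every starting point $(u,y)\in\mathcal B$ and every $t\in[\ell-1,\ell]$,

$$\mathbf P_{u,y}(X_t\in I,\ Y_t\in J)\ge c\,|I|\,q(J).\tag{5.5}$$

Condition on $Y$ and solve $\dot\vartheta=f(\vartheta,Y)$, $\vartheta_0=u$. By (A1) and Gronwall's inequality,

$$|\vartheta_t-x|\le e^{K\ell}\Big(R+K\ell+\gamma\int_0^t|Y|\Big).$$

Put $s=t/\varepsilon\ge\ell-1$. By Proposition 5.1, the left side of (5.5) is at least

$$c\,|I|\ \mathbf E_y\Big[\mathbf 1_J(\mathcal Y_s)\exp\Big\{-\kappa\Big(\int_0^s|\mathcal Y|\Big)^2\Big\}\Big],\qquad\kappa=C(K,\ell)\,\gamma^2\varepsilon^2.\tag{5.6}$$

We take $c_0$ so small that $\kappa\le1$, and use $(\int_0^s)^2\le2(\int_0^1)^2+2(\int_1^s)^2$.

Consider the bridge of $\mathcal Y$ from $y$ to $v$ over $[0,1]$. By (5.4), its density at a time $\tau\le\frac12$ is at most $Ce^{C(y^2+v^2)}p_\tau(y,\cdot)$. The exponential bound in (5.2) and Jensen's inequality show that its second moment at that time is at most $C(1+y^2+v^2)$. By reversibility the same holds for $\tau\ge\frac12$. A second use of Jensen's inequality gives

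$$p_1(y,v)\,\mathbf E_y\Big[e^{-2(\int_0^1|\mathcal Y|)^2}\,\Big|\,\mathcal Y_1=v\Big]\ge e^{-C_1(1+y^2+v^2)}\ge c\,e^{-C_1v^2}p(v),$$

where $C_1$ depends on $K$ only.

Apply the Markov property at time $1$, and then reverse time under the stationary law. The expectation in (5.6) is at least

$$c\int_Jp(v)\,\mathbf E_v\exp\Big\{-C_1\mathcal Y_{s-1}^2-2\kappa\Big(\int_0^{s-1}|\mathcal Y|\Big)^2\Big\}\,dv.$$

By (5.2), the $L^2(\mathbf P_v)$ norm of $\int_0^{s-1}|\mathcal Y|$ is at most $K|v|+Cs$. Also $\kappa s^2\le C(K,\ell)K^2\ell^2$. By Jensen's inequality, the inner expectation is therefore at least

$$c\exp\Big\{-\big(C_1e^{-2(\ell-2)/K}+4K^2\kappa\big)v^2\Big\}.$$

Choose first $\ell$ and then $c_0$ so that the coefficient of $v^2$ is at most $c_*/4$. Since $e^{-c_*v^2/4}\ge c\,r(v)^{1/4}$, this proves (5.5).

*Second moment.* Let $O=\int_{\ell-1}^\ell\mathbf 1\{X_t\in I,Y_t\in J\}\,dt$. From any starting point, Proposition 5.1 gives $\mathbf P(X_\tau\in I)\le C|I|\tau^{-1/2}$ for $\tau\le1$. By the Markov property,

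$$\mathbf EO^2\le C_2|I|\,\mathbf EO.$$

Put $\theta=1/(C_2|I|)$. For starting points in $\mathcal B$, (5.5) now gives a constant $c_1>0$ with

$$\mathbf Ee^{-\theta O}\le1-\theta\,\mathbf EO+\tfrac12\theta^2\,\mathbf EO^2\le1-\tfrac12\theta\,\mathbf EO\le e^{-2c_1q(J)}.$$

*Iteration.* Let $s_1$ be the first time at which $(X,Y)\in\mathcal B$, and let $s_{i+1}$ be the first such time not earlier than $s_i+\ell$. Let $O_i$ be $O$ shifted by $s_i$. The strong Markov property and Chernoff's bound give

$$\mathbf P\Big(s_\nu<\infty,\ \sum_{i\le\nu}O_i<c_1\nu q(J)/\theta\Big)\le e^{-c_1\nu q(J)}.$$

All the time spent in $\mathcal B$ lies in the intervals $[s_i,s_i+\ell]$. So $N_T>\nu\ell$ implies $s_\nu+\ell\le T$, and the lemma follows. ∎

### 5.4. Completion of a level

Fix $n$ and put $M'=6(M+2)$. Divide the line into consecutive deterministic intervals $D_1,\dots,D_{M'}$, each of $p$-measure $1/M'$. By Lemma 5.1, the event

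$$\Omega_n=\{\hat p_n(D_i)\le2/M'\text{ for all }i\}$$

fails with probability at most $CM'e^{-cn/M'}$.

Each stratum $J_k$, $0\le k\le M+1$, has $\hat p_n$-measure $6/M'$. On $\Omega_n$ it therefore meets at least three of the $D_i$, and so contains one of them, say $D_{i(k)}$. The indices $i(k)$ increase strictly. Hence, for $1\le k\le M$,

$$\min(i(k),M'+1-i(k))\ge\min(k,M+1-k).$$

Since $q(D_i)=\int_{(i-1)/M'}^{i/M'}\min(s,1-s)^{1/4}ds$, we get

$$q(D_{i(k)})\ge\frac c{M\omega_k},\qquad \min_iq(D_i)\ge cM^{-5/4}\ge cn^{-3/4}.$$

Apply Lemma 5.2 to all the deterministic cells $I_j\times D_i$, with $\nu$ a sufficiently large constant multiple of $n$. As $|I_j|=1/n$, all quotas are then filled once $N_T>\nu\ell$. In that case also $T\ge N_T\ge n+1$. We have shown that, outside an event of probability at most

$$Cn^2e^{-cn^{1/4}},\tag{5.7}$$

the event $\Omega_n$ occurs and level $n$ is complete whenever $N_T\ge Cn$.

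On $\Omega_n$ the strata $J_1,\dots,J_M$ avoid $D_1$ and $D_{M'}$. By (5.1) they lie in $[-B_n,B_n]$ with $B_n=C\sqrt{\log n}$. We take this constant so large that also $\int(|y|-B_n)_+\,p(y)\,dy\le1/n$.

### 5.5. Decomposition of the estimate and proof of Theorem 3.1

The functions $\chi_j$ have disjoint supports in time. For a complete level,

$$\int_0^T\chi_j\,dt=1,\qquad 1\le\int_0^T\chi_j^2\,dt=\frac1M\sum_k\omega_k\le3.$$

The weights $Q_{j,h}$ sum to one, and at most $2nh$ of them are nonzero. Also $\sum_j|Q_{j,h}|\le\|Q\|_1$ and $\sum_jQ_{j,h}^2\le\|Q\|_2^2/(nh)$. Therefore

$$\frac1{2K^2nh}\le K^{-2}\sum_jQ_{j,h}^2\le\sigma_{n,h}^2\le\frac{3K^2\|Q\|_2^2}{nh}.\tag{5.8}$$

By (1.1),

$$\hat f_{n,h}=\sum_jQ_{j,h}\bar f(x_j)+\xi_{n,h}+\sum_jQ_{j,h}\varrho_j,\tag{5.9}$$

where

$$\xi_{n,h}=\int_0^\infty\sum_jQ_{j,h}\chi_j(t)\,g(X_t,Y_t)\,dw_t,\qquad \varrho_j=\int_0^\infty\chi_j(t)f(X_t,Y_t)\,dt-\bar f(x_j).$$

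*Bound for the bias.* The kernel reproduces polynomials of degree at most $m$, and $\bar f$ is $K$-Lipschitz. Hence

$$\Big|\sum_jQ_{j,h}\bar f(x_j)-\bar f(x)\Big|\le(1+\|Q\|_1)\Delta_h+K\|Q\|_1/n.\tag{5.10}$$

*Bound for $\xi_{n,h}$.* This is the terminal value of a continuous $\mathcal G_t$-martingale with bounded bracket. If the level is ever completed, the terminal bracket is $\sigma_{n,h}^2$. For any such martingale $\xi$ and any $v>0$, the exponential inequality gives

$$\mathbf P\big(|\xi_\infty|>2\lambda_n\sqrt v,\ \langle\xi\rangle_\infty\le4v\big)\le2e^{-\lambda_n^2/2}.$$

As in [LS], cover the range (5.8) by a bounded number of intervals $[v,4v]$. This gives

$$\mathbf P\big(\text{level $n$ is completed and }|\xi_{n,h}|>2\lambda_n\sigma_{n,h}\big)\le Ce^{-\lambda_n^2/2}.\tag{5.11}$$

*Bound for $\varrho_j$.* For a complete level, $\pi_j(A)=\int\chi_j(t)\mathbf 1_A(Y_t)\,dt$ is a probability measure. It gives mass exactly $1/M$ to each of $J_1,\dots,J_M$. Its distribution function therefore differs from that of $\hat p_n$ by at most $2/M$. On $\Omega_n$ it is supported in $[-B_n,B_n]$.

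Replace $f(X_t,Y_t)$ by $f(x_j,Y_t)$ in $\varrho_j$, at a cost of at most $K/n$. Then integrate by parts in $y$. On $\Omega_n$ this gives

$$\max_j|\varrho_j|\le K\Big(\frac2n+\frac{4B_n}M+\Xi_n\Big),\qquad \Xi_n=\int_{-B_n}^{B_n}\big|(\hat p_n-p)((-\infty,y])\big|\,dy.$$

Apply Lemma 5.1 to the half-line of smaller measure. For $z\ge1$, the integrand has $L^z$ norm at most $C(\sqrt{r(y)z/n}+z/n)$. Since $\int\sqrt r\le C$, Minkowski's inequality gives

$$\|\Xi_n\|_{L^z}\le C\big(\sqrt{z/n}+B_nz/n\big).$$

Take $z=\lambda_n^2$. For $n\ge\lambda^8$ we have $z\le Cn^{1/4}$, so the right side is at most $C\lambda_nn^{-1/2}$. Also $B_n/M\le Cn^{-1/2}$. By Markov's inequality, outside an event of probability $e^{-\lambda_n^2}$, a complete level satisfies

$$\max_j|\varrho_j|\le C\lambda_nn^{-1/2}\qquad\text{on }\Omega_n.\tag{5.12}$$

Finally, sum the exceptional probabilities in (5.7), (5.11) and (5.12) over $n=2^i\ge C\lambda^8$ and $h\in\mathcal H_n$. The total is at most

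$$C\sum_{n\ge C\lambda^8}n^2e^{-cn^{1/4}}+Ce^{-\lambda^2/2}\sum_{i\ge1}(i+1)\,i^{-3}\le Ce^{-\lambda^2/2}.$$

None of the exceptional events depends on $T$. Together with (5.9) and (5.10), this proves Theorem 3.1. ∎

### 5.6. Proofs of Theorem 4.1 and Corollary 4.1

Work on the event of Theorem 3.1. If $N_T\ge C\lambda^8$ with $C$ large, part (i) gives $n=\hat n(T)\ge cN_T$, and part (ii) applies to this level. We use only the following consequences of (ii) and (5.8):

$$|\hat f_{n,h}-\bar f(x)|\le b_h+3\lambda_n\sigma_{n,h},\qquad s_h\le\lambda_n\sigma_{n,h}\le Cs_h.\tag{5.13}$$

Here $s_h=\lambda_n(2K^2nh)^{-1/2}$, and $b_h=C(\Delta_h+\lambda_nn^{-1/2})$ is nondecreasing in $h$.

Let $h^*$ be the largest $h\in\mathcal H_n$ with $b_h\le s_h$, or $h^*=1/n$ if there is none. In the first case, every $h'\le h^*$ has error at most $4\lambda_n\sigma_{n,h'}$, so $h^*$ passes the test in (4.1). In the second case it passes trivially. Hence $\hat h\ge h^*$, and

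$$|\hat f_T(x)-\bar f(x)|\le4\lambda_n(\sigma_{n,\hat h}+\sigma_{n,h^*})+b_{h^*}+3\lambda_n\sigma_{n,h^*}\le C(b_{h^*}+s_{h^*}).$$

In the first case $b_{h^*}+s_{h^*}\le2s_{h^*}$. Moreover $s_{h^*}\le s_h$ for $h\le h^*$, while $s_{h^*}=\sqrt2\,s_{2h^*}\le\sqrt2\,b_h$ for $h\in\mathcal H_n$ with $h>h^*$. In the second case $b_{h^*}+s_{h^*}\le2b_h$ for all $h\in\mathcal H_n$. In both cases,

$$|\hat f_T(x)-\bar f(x)|\le C\min_{h\in\mathcal H_n}(b_h+s_h)\le C\inf_{0<h\le1}\Big\{\Delta_h+\frac{\lambda_n}{\sqrt{nh}}\Big\}.$$

For the last step, round $h\ge1/n$ down to the grid. For $h<1/n$, use the grid point $1/n$ and $\Delta_{1/n}\le K/n$. Since $n\ge cN_T$, we have $\lambda_n^2/n\le C(\lambda^2+\log\log N_T)/N_T$. This proves (4.2).

For the corollary, choose $R=R(K,\mu)$ with $p(\{|y|>R\})\le\mu/8$. Apply Lemma 5.1 with $z=cT$. With probability at least $1-Ce^{-cT}$, the process $Y$ spends at most $1+\mu T/4$ of the time interval $[0,T]$ outside $[-R,R]$. On $A_T$ we then have $\mu T/2\le N_T\le T$. It remains to take

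$$h=\Big(\frac{\lambda^2+\log\log T}{L^2T}\Big)^{1/(2\beta+1)}$$

in (4.2). ∎

### 5.7. Proof of Theorem 4.2

Let $\nu=\lceil\sqrt{\log T}\rceil$, and take equally spaced points $\beta_1=b_1<\dots<b_\nu=\beta_2$. Put $h_k=\psi_T(b_k)^{1/b_k}$. Then $h_k/h_{k+1}\le e^{-c'\sqrt{\log T}}$ for some $c'>0$ and all large $T$.

Fix a smooth $\phi$ supported on $[-1,1]$ with $0\le\phi\le1=\phi(0)$, and let

$$\varphi_k(u)=\alpha\,\psi_T(b_k)\,\phi\big((u-x)/h_k\big).$$

The corresponding drift has $\Delta_h\le C\alpha h_k^{b_k}\min\{1,(h/h_k)^{m+1}\}$. So it belongs to $\Sigma_{b_k}$ for small $\alpha$. Let $\mathbf P_k$ be the resulting law of $(X,Y)$ on $[0,T]$, and let $\mathbf P_0$ correspond to $\varphi=0$. By Girsanov's theorem, $d\mathbf P_k/d\mathbf P_0=\mathcal E(\xi^k)_T$, where $\mathcal E$ is the stochastic exponential and

$$\xi^k_t=\int_0^t\frac{\varphi_k(X_s)}{g(X_s,Y_s)}\,dw_s.$$

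Under $\mathbf P_0$, Itô's formula gives $\mathbf E(X_t-x)^2\le\frac12$ and $\int_0^T(X_t-x)^2dt\le T/2+O_P(\sqrt T)$. In particular $\mathbf P_0(A_T)\to1$.

Next let $L_k(t)=h_k^{-1}\int_0^t\mathbf 1\{|X_s-x|\le h_k\}\,ds$. Take $\Phi_k$ with $\Phi_k''=h_k^{-1}\mathbf 1_{[x-h_k,x+h_k]}$ and $|\Phi_k'|\le1$. The Itô–Tanaka formula gives

$$\frac{L_k(T)}{2K^2}\le|X_T-x|+K^2\int_0^T|X_t-x|\,dt+\Big|\int_0^T\Phi_k'(X_t)\,g\,dw_t\Big|.$$

The last term exceeds $T$ with probability at most $K^2/T$, and $\nu/T\to0$. So for a large constant $C_3$, the stopping time

$$\tau=T\wedge\inf\{t:\max_kL_k(t)\ge C_3T\}$$

equals $T$ with probability tending to one.

For $k\le l$ we have $\langle\xi^k,\xi^l\rangle_\tau\le C\alpha^2\sqrt{h_k/h_l}\,\log\log T$. The identity $\mathcal E(\xi^k)\mathcal E(\xi^l)=\mathcal E(\xi^k+\xi^l)e^{\langle\xi^k,\xi^l\rangle}$ then gives, for small $\alpha$,

$$\mathbf E_0\Big(\frac1\nu\sum_k\mathcal E(\xi^k)_\tau\Big)^2\le\frac{(\log T)^{C\alpha^2}}\nu+1+o(1)=1+o(1).$$

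The average inside the square has mean one, so it tends to one in probability. Hence the density of $\bar{\mathbf P}=\nu^{-1}\sum_k\mathbf P_k$ tends to one in probability, and $\|\bar{\mathbf P}-\mathbf P_0\|_{TV}\to0$.

Let $S=\{|\tilde f|\ge\alpha\psi_T(\beta_2)/2\}$. Then

$$\mathbf P_0(S\cap A_T)+\bar{\mathbf P}(S^c\cap A_T)\ge1-o(1),$$

uniformly in $\tilde f$. On $S$ the error under $\mathbf P_0$ is at least $\alpha\psi_T(\beta_2)/2$. On $S^c$ the error under $\mathbf P_k$ is at least $\alpha\psi_T(b_k)/2$. The theorem follows with $c=\alpha/2$. ∎

### 5.8. Proof of Proposition 4.1

Under $f_1$, let $\hat Y$ be the Kalman–Bucy filter, $v_t$ its variance and $\bar w$ the innovation process. Then

$$dX=(-bX+\gamma\hat Y)\,dt+d\bar w,\qquad d\hat Y=-\hat Y\,dt+\gamma v_t\,d\bar w,\qquad \dot v=1-2v-\gamma^2v^2,\quad v_0=0.$$

With $v_\infty=(b-1)/\gamma^2$ we have $0\le v_\infty-v_t\le v_\infty e^{-2t}$. Put $S=\gamma\hat Y-(b-1)X$. A direct computation gives

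$$dX=(-X+S)\,dt+d\bar w,\qquad dS=-bS\,dt+\gamma^2(v_t-v_\infty)\,d\bar w,\quad S_0=0.$$

The Kullback–Leibler divergence of the law of $X$ under $f_1$ from its law under $f_0$ is therefore at most

$$\frac12\int_0^\infty\mathbf ES_t^2\,dt\le\frac{(b-1)^2}{16}<\frac1{50}$$

for every $T$. By Pinsker's inequality the total variation distance is below $1/10$. The two values of $\bar f(1)$ are $-1$ and $-b$, so the two-point testing bound gives the claim. ∎

### 5.9. Proof of Theorem 4.3

The conditions on $\delta$ imply $\varepsilon\gamma\le c_0$. Lemma 5.2 with $J=\mathbb R$, together with $N_{T-\delta}\ge N_T-1$, gives part (i) of Theorem 3.1 for the delayed weights. The bounds (5.8), (5.10) and (5.11) are unchanged. It remains to treat the last term of (5.9).

For a complete level this term equals $\int_0^TH_t\zeta_t\,dt+O(1/n)$, where

$$H_t=\sum_jQ_{j,h}\chi_j^\circ(t)\,\mathbf 1\{t\le T\},\qquad\zeta_t=f(X_{t+\delta},Y_{t+\delta})-\bar f(X_t).$$

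The process $H$ is adapted to the natural filtration $\mathcal F_t$ of $(w,W)$, and it vanishes unless $|X_t-x|\le1$. It satisfies

$$|H|\le C,\qquad\int|H|\,dt\le C,\qquad\int H^2dt\le\sum_jQ_{j,h}^2.$$

Let $B=C\sqrt{\log T}$ with $C$ large, and let $E_t=\{|X_t-x|\le1,\ |Y_t|\le B\}$. By (5.2) and Gronwall's inequality, $\mathbf E(|\zeta_t|\mid\mathcal F_t)\le C(1+|Y_t|)$ when $|X_t-x|\le1$. So (5.2) gives

$$\mathbf E\int_0^T\mathbf 1\{|X_t-x|\le1,\ |Y_t|>B\}\,|\zeta_t|\,dt\le CT^{-2}.$$

With probability at least $1-C/T$, the times at which $E_t$ fails therefore contribute at most $C/T$, for all $n$ and $h$ together.

*Conditional mean.* By (5.4), the squared $L^2(p)$ norm of $p_1(y,\cdot)/p$ is $p_2(y,y)/p(y)\le C/p(y)$. The spectral gap (5.3) then gives, for $s\ge2$,

$$|p_s(y,v)-p(v)|\le Ce^{-cs}\sqrt{p(v)/p(y)}.$$

For $|y|\le B$ and $s=\delta/\varepsilon\ge C\log T$, the right side is at most $T^{-1}\sqrt{p(v)}$.

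Now condition on $\mathcal F_t$ and work on $E_t$. By the last bound, $Y_{t+\delta}$ has sub-Gaussian norm at most $C$, and the mean of $f(X_t,Y_{t+\delta})$ is within $C/T$ of $\bar f(X_t)$. By (5.2), each $Y_s$ with $s\ge t$ has sub-Gaussian norm at most $CB$. By Gronwall's inequality, the drift part of $X_{t+\delta}-X_t$ has sub-Gaussian norm at most $C\delta B\le C\sqrt\delta$. Its martingale part has sub-Gaussian norm at most $C\sqrt\delta$.

The bound on $f_{uu}$ and the Lipschitz property give

$$f(X_{t+\delta},Y_{t+\delta})-f(X_t,Y_{t+\delta})=f_u(X_t,Y_{t+\delta})(X_{t+\delta}-X_t)+O\big((X_{t+\delta}-X_t)^2\big).$$

The factor $f_u(X_t,Y_{t+\delta})$ is bounded and $\mathcal G_t$-measurable, so the martingale part contributes zero to the mean. Hence, on $E_t$,

$$|\mathbf E(\zeta_t\mid\mathcal F_t)|\le C(\delta B+1/T).$$

*Fluctuation.* Put $\tilde\zeta_t=\mathbf 1_{E_t}\big(\zeta_t-\mathbf E(\zeta_t\mid\mathcal F_t)\big)$. This variable is $\mathcal F_{t+\delta}$-measurable. Given $\mathcal F_t$, it is centred with sub-Gaussian norm at most $C$. For $s\in[0,\delta)$ and $\theta\in\mathbb R$, successive conditioning gives

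$$\mathbf E\exp\sum_{i\ge0}\big(\theta\delta H_{s+i\delta}\tilde\zeta_{s+i\delta}-C\theta^2\delta^2H_{s+i\delta}^2\big)\le1.$$

Average the exponent over $s$ and apply Jensen's inequality:

$$\mathbf E\exp\Big(\theta\int H_t\tilde\zeta_t\,dt\Big)\le\exp\Big(C\theta^2\delta\sum_jQ_{j,h}^2\Big).$$

Since $\delta\le c$, (5.8) shows that a complete level satisfies $|\int H\tilde\zeta\,dt|\le\lambda_n\sigma_{n,h}$ outside an event of probability $2e^{-\lambda_n^2/2}$. Sum over $n$ and $h$ as in Section 5.5.

A complete level has $n\le T$, so the terms of order $1/T$ are absorbed. We obtain (5.13) with $C\delta\sqrt{\log T}$ added to $b_h$. The argument of Section 5.6 completes the proof. ∎
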